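# A CHARACTERIZATION OF ZONOID TRIMMING AND OF TRIMMING TRANSFORMS

Claude

*Autonomous unpublished manuscript*

We determine all ways of assigning a compact convex region to a distribution in $\mathbb R^d$, $d\ge2$, that are affine equivariant and continuous in a Wasserstein metric, including at degenerate distributions. Each is a union of Minkowski mixtures of zonoid regions. The zonoid regions, up to scaling about the mean, are exactly the irreducible ones. Convexity is not needed for the representation if regions are assigned consistently in all dimensions.

We also consider transforms of compactly supported univariate distributions that do not enlarge the convex hull of the support. Those that can be applied consistently to all marginals, in every dimension, are exactly the random convex combinations of a sample and the mean. Consistency in the plane already prevents a nontrivial such transform from always turning the mean into a bisecting median. Finally, $L_q$-quantile regions, $q>1$, are the quantile regions of such a transform, consistent in the plane, if and only if $q<2$.

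*AMS subject classifications.* Primary 62H05; secondary 52A22, 60G09.

*Key words and phrases.* Trimmed regions, data depth, affine equivariance, Cramér–Wold device, random weighted mean, expectile.

**1. Introduction.** Trimmed regions order multivariate data from a center outward. A family of regions is usually justified by checking a list of desirable properties. Koshevoy and Mosler (1997), cited below as KM, introduced the zonoid regions

$$D_\alpha(\mu)=\Big\{\int \mathbf x f(\mathbf x)\,d\mu(\mathbf x):\ 0\le f\le \frac1\alpha,\ \int f\,d\mu=1\Big\},\qquad 0<\alpha\le1 .$$

They showed that these regions are affine equivariant, continuous in $\mu$, nested about the mean and monotone under dilation. They then proposed to identify them with the quantile regions of a transformed distribution. The transform was to be built by applying one univariate operation to every marginal.

This raises two questions. Which other regions have such properties? Which univariate operations can be applied in all directions at once? We answer both, in the following setting. Fix $1\le r<\infty$. Let $\mathscr M_r^d$ be the set of distributions on $\mathbb R^d$ with finite $r$th moment, equipped with the Wasserstein metric $\mathscr W_r$. The topology used by KM is the case $r=1$.

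DEFINITION 1.1. A *trimming* in dimension $d$ is a map $D$ from $\mathscr M_r^d$ to the nonempty compact subsets of $\mathbb R^d$ that is equivariant under regular affine maps and continuous in the Hausdorff distance. It is *convex* if its values are convex. A *trimming system* consists of one trimming for each $d\ge1$, such that a distribution on $\mathbb R^d\subset\mathbb R^{d+1}$ receives the same region in both spaces.

Every trimming system, and every convex trimming in a single dimension $d\ge2$, turns out to be a union of mixtures of zonoid regions (Theorems 3.1 and 3.2). Hence it contains the mean, is star-shaped about it, is monotone under dilation and is Lipschitz. Among the convex trimmings, the scaled zonoid regions are exactly those that cannot be assembled from others (Theorem 4.1). Continuity is required at all distributions, including those carried by hyperplanes. This excludes robust regions, and the theorems show that it must.

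For the second question, let $\mathscr M_c^d$ be the set of compactly supported distributions, and let $\mu_{\mathbf p}$ be the law of $\langle X,\mathbf p\rangle$ when $X$ has law $\mu$.

DEFINITION 1.2. A *transform* is a map $\Psi:\mathscr M_c^1\to\mathscr M_1^1$. It *lifts to dimension $d$* if for every $\mu\in\mathscr M_c^d$ there is a distribution $\Psi_d(\mu)$ on $\mathbb R^d$ with

$$\Psi_d(\mu)_{\mathbf p}=\Psi(\mu_{\mathbf p})\qquad\text{for all }\mathbf p\in\mathbb R^d .$$

It is *internal* if $\operatorname{conv}(\Psi(\mu))\subset\operatorname{conv}(\mu)$ for all $\mu$. It is *bounded*, with constant $L$, if $\Psi(\delta_1)=\delta_1$ and $\int|y|\,d\Psi(\mu)\le L\int|x|\,d\mu$ for all $\mu$.

An internal transform that lifts to the plane is automatically bounded. A bounded transform lifts to all dimensions if and only if it is a random weighted mean (Theorem 5.2). In a single dimension we obtain only an approximate version of this (Theorem 5.1), and the exact version is false there.

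The operation (8.1) of KM is internal, turns the mean into a median, and turns zonoid intervals into interquantile intervals. We show that no internal transform that lifts to the plane has the last property, and that only the trivial one, $\mu\mapsto\delta_{E(\mu)}$, always makes the mean a bisecting median (Section 6). Theorem 8.1 of KM is in fact false for every $d\ge2$ (Section 7). The identification of regions that it aims at does hold for $L_q$-quantile regions with $1<q<2$. It fails from the expectiles, $q=2$, onward (Theorem 8.1 below).

Several ingredients are known. Obenchain (1971) showed that equivariance under singular affine maps forces a location statistic to be the mean. Gardner, Hug and Weil (2013) used the passage from continuity to singular equivariance to classify operations on convex sets. Regions that commute with projections were studied by Dyckerhoff (2004), and mixtures of zonoid regions by Dyckerhoff and Mosler (2011). Molchanov and Turin (2021) start from a sublinear expectation and represent the associated convex bodies through the theorem of Kusuoka (2001). Here sublinearity is a conclusion, and the representation of systems does not assume convexity.

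Random weighted means are surveyed by Pitman (2018). Their appearance in Theorem 5.2 parallels the representations of Kallenberg (1973) and Kingman (1978). The passage through a finite sample follows an idea of Diaconis and Freedman (1980).

Section 2 introduces the mixtures, and Sections 3 and 4 treat trimmings. Sections 5 and 6 treat transforms. Section 7 contains examples, and Section 8 deals with $L_q$-quantiles.

Some notation: $E(\mu)$ is the mean, $\operatorname{conv}(\mu)$ the convex hull of the support, and $Q_{\mathbf p}$ the left-continuous quantile function of $\mu_{\mathbf p}$. The quantile regions are

$$D^{qu}_\beta(\mu)=\bigcap_{\mathbf p}\{\mathbf x:\langle\mathbf x,\mathbf p\rangle\le Q_{\mathbf p}(\beta)\},\qquad \tfrac12\le\beta\le1 .$$

The support function of $K$ is $h(K,\cdot)$. We write $D(X)$ for the region of the law of $X$. The uniform distribution on the unit vectors of $\mathbb R^n$ is $\sigma_n$. An empirical distribution gives mass $1/n$ to each of $n$ points, repetitions allowed. The exponent conjugate to $r$ is $r'$.

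**2. Mixtures of zonoid regions.** A *weight* is a nondecreasing function $g\in L_{r'}(0,1)$ with integral 1. Let $\kappa_g$ be the image of the Stieltjes measure $dg$ under $s\mapsto1-s$, and put

$$M_g(\mu)=E(\mu)+\int_{(0,1)}\alpha\,\big(D_\alpha(\mu)-E(\mu)\big)\,\kappa_g(d\alpha).\tag{2.1}$$

The integral is taken in the sense of support functions. Recall that $h(D_\alpha(\mu),\mathbf p)=\alpha^{-1}\int_{1-\alpha}^1Q_{\mathbf p}$. It follows that

$$h(M_g(\mu),\mathbf p)=\int_0^1g(s)\,Q_{\mathbf p}(s)\,ds.\tag{2.2}$$

To see this, center $Q_{\mathbf p}$, subtract from $g$ its value at the point where the centered function changes sign, and apply Tonelli's theorem. The weights with a single jump give the sets $E(\mu)+c\,(D_\alpha(\mu)-E(\mu))$ with $c>0$ and $0<\alpha<1$.

The weights form a weak\* closed subset of $L_{r'}=L_r^*$. For a nonempty weak\* compact set $\mathscr G$ of weights, define

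$$M_{\mathscr G}(\mu)=\bigcup_{g\in\mathscr G}M_g(\mu).$$

PROPOSITION 2.1. *$M_{\mathscr G}$ is a trimming system. Its regions contain $E(\mu)$, are star-shaped about it, and increase under dilation of $\mu$. It is Lipschitz with constant $\sup_{\mathscr G}\|g\|_{r'}$ in every dimension. It is convex if $\mathscr G$ is convex.*

PROOF. By (2.2), the map $g\mapsto M_g(\mu)$ is weak\* continuous on bounded sets. Hence $M_{\mathscr G}(\mu)$ is compact. Equivariance and compatibility across dimensions are clear from (2.2). Hölder's inequality gives the Lipschitz bound, since the $L_r$ distance between the quantile functions of $\mu_{\mathbf p}$ and $\nu_{\mathbf p}$ is at most $|\mathbf p|\,\mathscr W_r(\mu,\nu)$.

Each $D_\alpha(\mu)$ is convex, contains the mean and increases under dilation [KM, Theorem 7.1]. By (2.1), so does each $M_g(\mu)$. Finally, $\lambda M_g+(1-\lambda)M_{g'}=M_{\lambda g+(1-\lambda)g'}$ for $0\le\lambda\le1$. □

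**3. The form of a trimming.** We first extend equivariance to singular maps.

LEMMA 3.1. *A trimming commutes with all affine maps of $\mathbb R^d$, and a trimming system commutes with all affine maps $\mathbb R^d\to\mathbb R^k$. In each dimension there is an $L$ such that $|\mathbf x|\le L\|X\|_r$ for all $X$ and all $\mathbf x\in D(X)$.*

PROOF. Approximate a singular map by regular ones and use continuity. For a system, embed both spaces in a common one. In particular $D(\delta_{\mathbf 0})=\{\mathbf 0\}$. Continuity at $\delta_{\mathbf 0}$ and scaling give the bound. □

THEOREM 3.1. *The trimming systems are exactly the maps $M_{\mathscr G}$, where $\mathscr G$ is a nonempty weak\* compact set of weights.*

PROOF. Let $D$ be a system, and let $L$ be the constant of Lemma 3.1 in dimension one. Put $V_n=D(\sigma_n)\subset\mathbb R^n$.

*Step 1.* The empirical distribution $\mu$ on $\mathbf x_1,\dots,\mathbf x_n$ is a linear image of $\sigma_n$. Therefore

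$$D(\mu)=\Big\{\sum_iw_i\mathbf x_i:\ w\in V_n\Big\}.\tag{3.1}$$

Applied to real $x_i$, this shows that every $w\in V_n$ satisfies $\sum w_i=1$ and

$$\Big|\sum_i w_ix_i\Big|\le L\Big(\frac1n\sum_i|x_i|^r\Big)^{1/r}.$$

Let $g_w$ be the step function that takes the values $nw_i$, in increasing order, on $n$ intervals of equal length. By duality it is a weight of norm at most $L$. Also $\sum|w_i|\le L$ and $|w_i|\le Ln^{-1/r}$. Hence

$$\sum_iw_i^2\le L^2n^{-1/r}.\tag{3.2}$$

*Step 2.* Let $w\in V_n$, and let $\mu$ be empirical on $\mathbf x_1,\dots,\mathbf x_l$. We show that $M_{g_w}(\mu)\subset D(\mu)$.

Let $\pi$ range over the nonnegative $n\times l$ matrices with row sums $1/n$ and column sums $1/l$. Then

$$M_{g_w}(\mu)=\Big\{\sum_{i,j}nw_i\,\pi_{ij}\,\mathbf x_j\Big\}.\tag{3.3}$$

Indeed, the right-hand side is compact and convex. By the rearrangement inequality its support function is (2.2).

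Since $D(\mu)$ is closed, it suffices to consider a rational $\pi$. Let $N$ be a large integer for which all $N\pi_{ij}$ are integers. Divide $\{1,\dots,N\}$ into $n$ blocks of equal size. Summation over the blocks maps $\sigma_N$ to $\sigma_n$, and hence maps $V_N$ onto $V_n$. Choose $w'\in V_N$ with block sums $w_1,\dots,w_n$.

Split block $i$ uniformly at random into groups of sizes $N\pi_{i1},\dots,N\pi_{il}$. Let $S_{ij}$ be the sum of the entries of $w'$ in group $(i,j)$. The groups with second index $j$ have total size $N/l$. Now $\mu$ is also the empirical distribution on $N$ points, with each $\mathbf x_j$ repeated $N/l$ times. So (3.1) gives

$$\sum_{i,j}S_{ij}\mathbf x_j\in D(\mu)$$

for every outcome of the splitting.

The sum $S_{ij}$ comes from sampling without replacement. Its mean is $nw_i\pi_{ij}$, and its variance is at most $\sum_k(w_k')^2\le L^2N^{-1/r}$ by (3.2). Letting $N\to\infty$ shows that the point of (3.3) given by $\pi$ belongs to $D(\mu)$.

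*Step 3.* Let $\mathscr G$ be the weak\* closure of $\{g_w:w\in V_n,\ n\ge1\}$. It is compact. For empirical $\mu$, Step 2 and the continuity of $g\mapsto M_g(\mu)$ give $M_{\mathscr G}(\mu)\subset D(\mu)$. The reverse inclusion follows from (3.1) and from (3.3) with $l=n$ and $\pi$ diagonal. Empirical distributions are dense and both maps are continuous, so $D=M_{\mathscr G}$.

The converse is Proposition 2.1. □

For convex regions, one dimension is enough.

THEOREM 3.2. *Let $d\ge2$. The convex trimmings in dimension $d$ are exactly the maps $M_{\mathscr G}$, where $\mathscr G$ is a nonempty, convex, weak\* compact set of weights.*

PROOF. Let $D$ be a convex trimming. For a real random variable $\xi\in L_r$ put $\rho(\xi)=h(D(\xi\mathbf e_1),\mathbf e_1)$. Applying Lemma 3.1 to the map $\mathbf x\mapsto\langle\mathbf x,\mathbf p\rangle\mathbf e_1$ gives

$$h(D(X),\mathbf p)=\rho(\langle X,\mathbf p\rangle).\tag{3.4}$$

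Take $X=(\xi,\eta,0,\dots,0)$, which is possible since $d\ge2$. As support functions are sublinear, $\rho$ is sublinear. It is also continuous, depends only on the law of $\xi$, and satisfies $\rho(\xi+c)=\rho(\xi)+c$.

Consequently the right-hand side of (3.4) is a support function for random vectors of any dimension, and it defines a trimming system that extends $D$. By Theorem 3.1, $D=M_{\mathscr G}$ for some compact $\mathscr G$. Replacing $\mathscr G$ by its closed convex hull does not change the support functions. The converse is again Proposition 2.1. □

COROLLARY 3.1. *Suppose that each upper level set of a data depth, at positive levels, is given by a trimming system or by a convex trimming in a dimension $d\ge2$. Then the mean is a deepest point, the depth decreases along rays from the mean, and it increases under dilation. One observation can make each of these regions extend arbitrarily far.*

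This follows from Proposition 2.1. Thus maximality at a center and monotonicity on rays, which are separate postulates in Zuo and Serfling (2000), are consequences of equivariance and continuity in the sense of Definition 1.1.

**4. Irreducible trimmings.** Fix $d\ge2$, and write $D^\circ(\mu)=D(\mu)-E(\mu)$. Call a convex trimming $D$ *irreducible* if $D^\circ$ is not identically $\{\mathbf 0\}$ and the following hold for all convex trimmings $A$ and $B$:

(a) If $D=\operatorname{conv}(A\cup B)$, then $D=A$ or $D=B$.

(b) If $D^\circ=A^\circ+B^\circ$, then $A^\circ=\lambda D^\circ$ for some constant $\lambda\ge0$.

The next theorem recovers zonoid trimming from Definition 1.1 alone.

THEOREM 4.1. *A convex trimming in dimension $d\ge2$ is irreducible if and only if $D^\circ=cD_\alpha^\circ$ for some $c>0$ and $0<\alpha<1$.*

PROOF. For a weight $g$ put $t_g(u)=\int_{1-u}^1(g-1)$. By (2.2), this is the right endpoint of $M_g^\circ$ for a Bernoulli variable with mean $u$. So $M_g$ determines $g$. For the uniform distribution on $[0,1]$, the right endpoint is $\int_0^1t_g$. We conclude:

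(∗) If $M_f\subset M_g$ for all distributions, and the right endpoints agree for the uniform distribution, then $f=g$.

Here the univariate distributions are placed on a coordinate axis.

Let $D=M_g$, where $g$ has a single jump. Represent $A$ and $B$ by Theorem 3.2, and choose weights $f_A$ and $f_B$ in their representing sets that maximize $\int_0^1t_f$.

In case (a), (∗) shows that one of these weights, say $f_A$, equals $g$. Then $D\subset A\subset D$.

In case (b), (∗) gives $f_A+f_B-1=g$. Both weights are nondecreasing, so $f_A-1=\lambda(g-1)$ and $f_B-1=(1-\lambda)(g-1)$ with $0\le\lambda\le1$. Thus $A^\circ\supset\lambda D^\circ$ and $B^\circ\supset(1-\lambda)D^\circ$. The support functions of $A^\circ$ and $B^\circ$ add up to that of $D^\circ$, so both inclusions are equalities.

Conversely, let $D$ be irreducible. Say that a compact set $\mathscr G$ generates $D$ if $D=\operatorname{conv}M_{\mathscr G}$. The intersection of a chain of generating sets is generating, because for each $\mu$ and $\mathbf p$ the maximizers of (2.2) form nested nonempty compact sets. By Zorn's lemma there is a minimal generating set.

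If this set had two points, it would be the union of two proper closed subsets. By (a), one of them would generate $D$. Hence $D=M_g$ for a single nonconstant weight $g$.

If the support of $dg$ had two points, we could cut $(0,1)$ between them and write $g-1=(g_1-1)+(g_2-1)$. Here $g_1$ and $g_2$ are weights, and $dg_1$ and $dg_2$ are nonzero and mutually singular. This contradicts (b). So $g$ has a single jump. □

**5. Transforms in all dimensions.** Let $\Psi$ be a transform. For a bounded random variable $\xi$, let $Y(\xi)$ denote a random variable whose law is the transform of the law of $\xi$.

By the Cramér–Wold theorem, lifts are unique and commute with linear maps. A transform that lifts to dimension $d$ also lifts to all lower dimensions. Lifting to the plane means that for each pair $(\xi,\eta)$ there is a pair $(Y_1,Y_2)$, called its *lift*, with

$$aY_1+bY_2\overset{d}{=}Y(a\xi+b\eta)\qquad\text{for all real }a,b.\tag{5.1}$$

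LEMMA 5.1. (i) *A bounded transform that lifts to the plane commutes with translations and is $L$-Lipschitz for $\mathscr W_1$.*

(ii) *An internal transform that lifts to the plane is bounded with $L=1$.*

(iii) *A continuous, affine equivariant map $\mathscr M_1^d\to\mathscr M_1^d$ is, on $\mathscr M_c^d$, the lift of a bounded transform.*

PROOF. (i) The lift of $(\xi,1)$ has second coordinate 1, which gives the first claim. For the lift of $(\xi,\eta)$ we have $E|Y_1-Y_2|\le L\,E|\xi-\eta|$. Choose $(\xi,\eta)$ to be an optimal coupling.

(ii) By (5.1), the functional $e(\xi)=EY(\xi)$ is linear. It is positive, depends only on the law of $\xi$, and satisfies $e(1)=1$. So it equals $1/n$ on indicators of events of probability $1/n$. Write $\xi$ as a monotone function of a uniform variable and enclose it between step functions. This gives $e(\xi)=E\xi$.

The lift of $(\xi_+,\xi_-)$ has nonnegative coordinates. Hence $E|Y(\xi)|\le E\xi_++E\xi_-=E|\xi|$.

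(iii) As in Lemma 3.1, the map commutes with singular affine maps. Define $\Psi$ by restricting it to distributions on the first axis. The map $\mathbf x\mapsto\langle\mathbf x,\mathbf p\rangle\mathbf e_1$ gives the lifting property. Point masses are fixed, and continuity at $\delta_{\mathbf 0}$ with scaling gives the bound. □

THEOREM 5.1. *Let $\Psi$ be bounded with constant $L$ and lift to dimension $d\ge2$. Put $n=d+1$. There is a random vector $w\in\mathbb R^n$ with $\sum w_i=1$ and $E\sum|w_i|\le L$ such that, for every $\mu$ on an interval $[a,b]$,*

$$\mathscr W_1\Big(\Psi(\mu),\ \operatorname{law}\sum_{i=1}^nw_iX_i\Big)\le\frac{L(b-a)}{2\sqrt n}.$$

*Here the $X_i$ are i.i.d. with law $\mu$ and independent of $w$. If $\Psi$ is internal, then $w\ge0$ almost surely.*

PROOF. The distribution $\sigma_n$ lies in the $d$-dimensional affine space $\{\sum w_i=1\}$. Let $w$ be distributed as its lift to that space. Then $\Psi$ maps the empirical distribution on any $x_1,\dots,x_n$ to the law of $\sum w_ix_i$. In particular, $w_i$ is the transform of an indicator with mean $1/n$. So $E|w_i|\le L/n$, and $w_i\ge0$ in the internal case.

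Let $\mu_n$ be the empirical distribution of $X_1,\dots,X_n$. Given the sample, $\sum w_iX_i$ has law $\Psi(\mu_n)$. By convexity of $\mathscr W_1$ and Lemma 5.1(i), the distance in question is at most

$$L\,E\,\mathscr W_1(\mu,\mu_n)=L\int_a^bE|F_n(t)-F(t)|\,dt\le\frac{L(b-a)}{2\sqrt n},$$

where $F_n$ and $F$ are the distribution functions. □

THEOREM 5.2. *A bounded transform lifts to all dimensions if and only if it has the form*

$$\Psi(\mu)=\operatorname{law}\Big(E(\mu)+\sum_{i\ge1}W_i\,\big(X_i-E(\mu)\big)\Big).\tag{5.2}$$

*Here $(W_i)$ is a random real sequence with $E\sum|W_i|<\infty$, whose law does not depend on $\mu$, and the $X_i$ are i.i.d. with law $\mu$, independent of $(W_i)$. The lifts are given by the same formula, and $\Psi$ determines the law of the multiset of nonzero $W_i$.*

*The internal transforms that lift to all dimensions are exactly those with $W_i\ge0$ and $\sum W_i\le1$. Their lifts are injective on $\mathscr M_c^d$ unless all $W_i$ vanish almost surely.*

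PROOF. Formula (5.2) defines a bounded transform and, read in $\mathbb R^d$, its lifts. It is internal if $W_i\ge0$ and $\sum W_i\le1$.

Conversely, let $w^{(n)}$ be the vector from Theorem 5.1. Order its entries by decreasing absolute value and append zeros. This does not change the law of $\sum w_i^{(n)}X_i$. Put $S_n=\sum_i|w_i^{(n)}|$, so that $|w_i^{(n)}|\le S_n/i$ and $ES_n\le L$.

Along a subsequence, $w^{(n)}$ converges in distribution in $\mathbb R^{\mathbb N}$ to some $(W_i)$. Fatou's lemma gives $E\sum|W_i|\le L$. In the internal case the limit satisfies $W_i\ge0$ and $\sum W_i\le1$.

Fix $\mu$, with mean $m$ and variance $v$. Since $\sum_{i>l}(w_i^{(n)})^2\le S_n^2/l$, conditioning on $w^{(n)}$ gives

$$E\Big|\sum_{i>l}w_i^{(n)}(X_i-m)\Big|\le L\sqrt{v/l},$$

uniformly in $n$. For each $l$, the sum of the first $l$ terms converges in distribution along the subsequence. The tail of the series in (5.2) tends to zero in mean. Therefore $\sum w_i^{(n)}X_i=m+\sum w_i^{(n)}(X_i-m)$ converges in distribution to the variable in (5.2). By Theorem 5.1, its limit law is $\Psi(\mu)$.

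For uniqueness, the lift of $\sigma_n$ is the law of the vector with coordinates

$$\frac1n\Big(1-\sum_iW_i\Big)+\sum_{i:\,I_i=j}W_i,\qquad j=1,\dots,n,$$

where the $I_i$ are independent and uniform on $\{1,\dots,n\}$. For each $l$, the indices $I_1,\dots,I_l$ are distinct with probability tending to 1. The vector is then, up to order, within $\sum_{i>l}|W_i|+|1-\sum W_i|/n$ of $(W_1,\dots,W_l,0,\dots,0)$ in the maximum norm. So the point measure of its coordinates converges in distribution, vaguely on $\mathbb R\setminus\{0\}$, to that of the nonzero $W_i$.

Finally, let $\Psi$ be internal with $(W_i)$ not almost surely zero. It preserves the mean. For $k\ge2$, the $k$th central moment of $\Psi(\mu)$ is $E\sum W_i^k>0$ times that of $\mu$, plus a polynomial in lower central moments. Thus $\Psi(\mu)$ determines all moments of $\mu$, and hence $\mu$. The Cramér–Wold theorem gives injectivity of the lifts. □

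By Lemma 5.1(iii) and density, (5.2) also describes all sequences of continuous, affine equivariant maps $\mathscr M_1^d\to\mathscr M_1^d$, $d\ge1$, that are compatible with the embeddings $\mathbb R^d\subset\mathbb R^{d+1}$.

**6. Transforms in the plane.** Representation (5.2) is not available for a transform that lifts only to the plane. We show that such a transform still cannot connect means with quantiles.

For $k\ge0$, let $\zeta_k$ take each of the values $\pm2^k$ with probability $2^{-k-1}$, and the value 0 otherwise. Then $E|\zeta_k|=1$, and the law of $\zeta_k$ is a dilation of that of $\zeta_0$.

THEOREM 6.1. *If a bounded transform lifts to the plane, then $Y(\zeta_k)\to0$ in probability as $k\to\infty$.*

PROOF. Put $N_k=E|Y(\zeta_k)|\le L$ and $T_k(t)=P(|Y(\zeta_k)|>t)$. For $k\ge1$, take two copies $\xi,\eta$ of $\zeta_k$ with $\xi\eta=0$. Both $(\xi+\eta)/2$ and $(\xi-\eta)/2$ are distributed as $\zeta_{k-1}$.

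Let $(Y_1,Y_2)$ be the lift of $(\xi,\eta)$. The identity $|a+b|+|a-b|=2\max(|a|,|b|)$ gives $E\max(|Y_1|,|Y_2|)=2N_{k-1}$. Hence

$$E\min(|Y_1|,|Y_2|)=2(N_k-N_{k-1}).$$

So $(N_k)$ is increasing. Since it is bounded, $N_k-N_{k-1}\to0$.

Suppose one of $|Y_1|,|Y_2|$ exceeds $t$ and the other is at most $t/2$. Then $|Y_1+Y_2|/2>t/4$. The two ways in which this can happen are disjoint, so

$$T_{k-1}(t/4)\ge2T_k(t)-2P\big(\min(|Y_1|,|Y_2|)>t/2\big)\ge2T_k(t)-\frac{8(N_k-N_{k-1})}{t}.$$

Thus $T(t)=\limsup_kT_k(t)$ satisfies $T(t)\le T(t/4)/2$ for every $t>0$. Iterating, and using $T\le1$, gives $T=0$. □

COROLLARY 6.1. *Let $d\ge2$ and $\frac12\le\beta<1$. Let $D$ be a trimming system, or a convex trimming in dimension $d$, that is not identically $\{E(\mu)\}$. If a bounded transform lifts to dimension $d$, then there is a $\mu\in\mathscr M_c^d$ with*

$$D(\mu)\not\subset D^{qu}_\beta(\Psi_d(\mu)).$$

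PROOF. By Section 3, $D\supset M_g$ for some nonconstant weight $g$. Let the first marginal of $\mu$ be the law of $\zeta_k$. By (2.2) and monotonicity under dilation, $M_g(\mu)$ contains a point whose first coordinate is at least

$$c=\int_{1/2}^1g-\int_0^{1/2}g>0 .$$

For large $k$, the $\beta$-quantile of $Y(\zeta_k)$ is less than $c$. □

In particular, no choice of bounded or internal transform that lifts to the plane, and no fixed relabelling of the levels, turns the zonoid regions into quantile regions. For internal transforms, even the center cannot be matched.

THEOREM 6.2. *Let $\Psi$ be internal and lift to the plane, and suppose it is not the map $\mu\mapsto\delta_{E(\mu)}$. Let $\xi_k$ be a Bernoulli variable with mean $2^{-k}$. Then*

$$P\big(Y(\xi_k)>E\xi_k\big)\to0\qquad\text{and}\qquad\liminf_kP\big(Y(\xi_k)<E\xi_k\big)>0 .$$

*Hence $\Psi(\mu)$ does not have equal masses on the two sides of $E(\mu)$ for all $\mu$.*

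PROOF. Put $a=\inf_{l\ge1}P(Y(\xi_l)=E\xi_l)$. Suppose $a=1$. Then (5.1) shows that $\Psi$ maps every dyadic step function on $[0,1]$ to its mean. By Lemma 5.1 the same holds for every bounded variable, which is excluded. So $a<1$.

Let $Z=Y(2^k\xi_k)$. We shall prove that

$$\limsup_kP(Z\ge1)\le a.\tag{6.1}$$

Since $P(Z=1)\ge a$, both assertions follow.

Divide $[0,1]$ into $2^k$ cells of equal length, and let $A$ and $A'$ be two of them. Let $(Z,Z')$ be the lift of $(2^k1_A,2^k1_{A'})$. Its coordinates are nonnegative, and $Z-Z'$ is distributed as $2Y(\zeta_{k-1})$. By Theorem 6.1, for each fixed $K\ge1$,

$$\varepsilon_k:=E(Z\wedge K-Z')_+\le E\min(K,|Z-Z'|)\to0 .$$

Let $C$ be a union of cells other than $A$, of measure $c\ge1/K$. Let $(Z,Y_C)$ be the lift of $(2^k1_A,1_C)$. By (5.1), the functional $\xi\mapsto E\,Y(\xi)_+$ is sublinear. Moreover, $c2^k1_A-1_C$ is a sum of $c2^k$ variables, each distributed as $1_A-1_{A'}$. Therefore

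$$E(cZ-Y_C)_+\le c\,E(Z-Z')_+\le c\,E(Z-K)_++c\,\varepsilon_k .$$

Since $Y_C\le1\le cK$, we also have the pointwise identity

$$(cZ-Y_C)_+=c\,(Z-K)_++\big(c\,(Z\wedge K)-Y_C\big)_+ .$$

Cancelling the finite term $c\,E(Z-K)_+$ yields

$$E\big[(c-Y_C)_+;\ Z\ge1\big]\le\varepsilon_k.\tag{6.2}$$

Now fix $l\ge1$, and put $b=2^{-l}$ and $K=2/b$. For $k>l$, let $B$ be a union of cells other than $A$, of measure $b$. Let $B'$ be the complement of $A\cup B$. Its measure $b'$ is at least $1/4\ge1/K$.

From the lift $(Z,Y_B)$ we obtain the lift $(Z,Y_{B'})$ by putting $Y_{B'}=1-Y_B-2^{-k}Z$. On $\{Z\ge1\}$,

$$b'-Y_{B'}=Y_B-b+2^{-k}(Z-1)\ge Y_B-b .$$

Applying (6.2) to $B$ and to $B'$ gives $E[\,|Y_B-b|;\ Z\ge1]\le2\varepsilon_k$.

The law of $Y_B$ is that of $Y(\xi_l)$, whatever $k$ is. So, for every $t>0$,

$$P(Z\ge1)\le P\big(|Y(\xi_l)-b|\le t\big)+2\varepsilon_k/t .$$

Let $k\to\infty$, then let $t\to0$, and take the infimum over $l$. This proves (6.1). □

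**7. Examples.** The following examples show the scope of the theorems and the need for their hypotheses.

1. For $r=2$, the Mahalanobis ellipsoid has support function $\langle E(\mu),\mathbf p\rangle+c\operatorname{sd}(\mu_{\mathbf p})$. By (2.2) and the Cauchy–Schwarz inequality, it is $M_{\mathscr G}$ with $\mathscr G=\{g:\|g-1\|_2\le c\}$.

2. For $d=1$, take the interval between the averages of the quantile function over $(\frac14,\frac12)$ and over $(\frac12,\frac34)$. This is a convex trimming that need not contain the mean. For $d\ge2$ and $0<\alpha<1$, the boundary of $D_\alpha(\mu)$ in $\mathbb R^d$ is a trimming that need not contain the mean. So Theorem 3.2 needs both $d\ge2$ and convexity.

3. In (5.2), let $W_1$ equal $1$ or $-2$ with equal probabilities, and let all other $W_i$ vanish. This transform lifts to all dimensions, and it puts equal masses on the two sides of the mean. So Theorem 6.2 needs $\Psi$ to be internal.

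4. For every $d\ge2$ there is an internal transform that lifts to dimension $d$ but not to dimension $d+1$.

   Put $n=d+2$. For a sample $X_1,\dots,X_n$ from $\mu$, let $\bar X$ be its mean and $s^2=\sum(X_i-\bar X)^2$. Let $U$ be independent of the sample and uniform on the unit sphere of $\mathbb R^d$. Define $\Psi(\mu)$ as the law of $\bar X+\varepsilon sU_1$. For $\varepsilon\le n^{-2}$ this point lies between the smallest and the largest $X_i$, so $\Psi$ is internal. Its lift to $\mathbb R^d$ is the law of $\bar X+\varepsilon S^{1/2}U$, where $S$ is the sample's matrix of sums of squares and products about its mean.

   Suppose $\Psi$ lifts to dimension $d+1$. Let $\nu$ be the lift of $\sigma_n$. It is carried by the simplex $\Delta$ spanned by the unit vectors. A sample that misses a vertex lies in a facet of $\Delta$, where the $d$-dimensional construction applies. Thus $\nu=\nu_0+c\,\kappa$, where $\nu_0$ is carried by the relative boundary of $\Delta$, $c=n!/n^n$, and $\kappa$ is a compactly supported signed measure.

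   Let $\mathbf z$ be the position relative to the centroid of $\Delta$. Under $\kappa$, for $\mathbf p$ parallel to $\Delta$, the image of $\langle\mathbf z,\mathbf p\rangle$ is the law of $\varepsilon|\mathbf p|U_1$. So the moments of $\kappa$ of order $k$ are proportional to $\varepsilon^k$. Averaging over $\mathbf p$ gives

   $$\int|\mathbf z|^2d\kappa=\frac{d+1}{d}\,\varepsilon^2,\qquad\int|\mathbf z|^4d\kappa=\frac{(d+1)(d+3)}{d(d+2)}\,\varepsilon^4 .$$

   The polynomial $f=(|\mathbf z|^2-\varepsilon^2(d+1)/d)^2\prod_ix_i$ is nonnegative on $\Delta$ and vanishes on its relative boundary. However,

   $$\int f\,d\nu=c\,n^{-n}\varepsilon^4\Big(-\frac{2(d+1)}{d^2(d+2)}+O(\varepsilon)\Big),$$

   which is negative for small $\varepsilon$. This is a contradiction.

5. Theorem 8.1 of KM asserts that for every $\mu\in\mathscr M_c^d$ there is a $\nu$ with $D^{qu}_{1-\alpha/2}(\nu)=D_\alpha(\mu)$ for all $\alpha\in[0,1]$, where $D_0(\mu)=\operatorname{conv}(\mu)$. Corollary 6.1 rules out the proposed construction. The assertion itself also fails for $d\ge2$.

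   Let $\mu$ be uniform on the vertices of a $d$-simplex. The case $\alpha=0$ shows that $\nu$ is carried by the simplex. Every open halfspace that meets $D_\alpha(\mu)$ has $\nu$-mass greater than $\alpha/2$. The vertices belong to $D_{1/(d+1)}(\mu)$, so they are atoms of $\nu$.

   For $\alpha<1$, the centroid is an interior point of $D_\alpha(\mu)$. Hence both open sides of any hyperplane through the centroid have mass at least $\frac12$, and the hyperplane has mass zero. For $d\ge2$, one such hyperplane contains a vertex, a contradiction.

**8. A transform for $L_q$-quantiles.** Let $q>1$ and $\gamma=q-1$. For $X$ with law $\mu\in\mathscr M_c^1$, put

$$a_+(t)=E(X-t)_+^\gamma,\qquad a_-(t)=E(t-X)_+^\gamma .$$

For $0<\tau<1$, the function $\tau a_+-(1-\tau)a_-$ is continuous and strictly decreasing. Its zero $e_\tau(\mu)$ is the *$L_q$-quantile* of order $\tau$. It is an M-quantile in the sense of Breckling and Chambers (1988), and for $q=2$ it is the expectile. The corresponding regions are

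$$R_\tau(\mu)=\bigcap_{\mathbf p}\{\mathbf x:\langle\mathbf x,\mathbf p\rangle\le e_\tau(\mu_{\mathbf p})\},\qquad\tfrac12\le\tau<1 .$$

On the line, M-quantiles are quantiles of a transformed distribution [Jones (1994)]. In higher dimensions there is a threshold.

THEOREM 8.1. (i) *Let $1<q<2$. There are an internal transform $\Psi$, with injective lifts to all dimensions, and an increasing homeomorphism $\varphi$ of $[0,1]$ with $\varphi(\frac12)=\frac12$, such that*

$$R_\tau(\mu)=D^{qu}_{\varphi(\tau)}(\Psi_d(\mu))\qquad\text{for all }d,\ \ \mu\in\mathscr M_c^d,\ \ \tfrac12\le\tau<1 .$$

(ii) *Let $q\ge2$, $\frac12<\tau<1$ and $\frac12\le\beta<1$. There is no bounded transform that lifts to the plane and for which the $\beta$-quantile of $\Psi(\mu)$ is at least $e_\tau(\mu)$ for every $\mu\in\mathscr M_c^1$. In particular, there is no such internal transform.*

The computation in part (i) underlies the generalized arcsine laws of Lamperti (1958) and Barlow, Pitman and Yor (1989).

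PROOF. (i) Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of unit rate on $(0,\infty)$, and put $J_i=\Gamma_i^{-1/\gamma}$. As $\gamma<1$, the sum $S=\sum J_i$ is a positive $\gamma$-stable variable. Use the weights $W_i=J_i/S$ in (5.2), so that $Y=\sum W_iX_i$. By Theorem 5.2, this transform is internal and has injective lifts to all dimensions.

By the marking theorem, the sums $\sum J_i(X_i-t)_+$ and $\sum J_i(t-X_i)_+$ are independent. Their Laplace transforms are $\exp(-\Gamma(1-\gamma)a_\pm(t)\lambda^\gamma)$. They are therefore distributed as $a_+(t)^{1/\gamma}S$ and $a_-(t)^{1/\gamma}S'$, where $S'$ is an independent copy of $S$. If $\mu$ is not a point mass, it follows that

$$P(Y\le t)=P\big(a_+(t)S^\gamma\le a_-(t)S'^\gamma\big)=\varphi\Big(\frac{a_-(t)}{a_+(t)+a_-(t)}\Big),$$

where $\varphi$ is the distribution function of $S^\gamma/(S^\gamma+S'^\gamma)$.

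Since $S$ has a positive density on $(0,\infty)$, the function $\varphi$ is an increasing homeomorphism of $[0,1]$. By symmetry $\varphi(\frac12)=\frac12$. Now $P(Y\le t)\ge\varphi(\tau)$ holds exactly when $t\ge e_\tau(\mu)$. So the $\varphi(\tau)$-quantile of $\Psi(\mu)$ is $e_\tau(\mu)$. This is also true for point masses. Applying it to every marginal proves (i).

(ii) Take $X=\zeta_k$, and let $0<c<1$. Since $\gamma\ge1$, the number $m_k=2^{k(\gamma-1)}/2$ is at least $\frac12$. Hence

$$a_+(c)\ge m_k(1-c)^\gamma,\qquad a_-(c)\le m_k\big((1+c)^\gamma+2c^\gamma\big).$$

As $\tau>\frac12$, we can choose $c$, independently of $k$, so that $\tau a_+(c)>(1-\tau)a_-(c)$. Then the $L_q$-quantile of $\zeta_k$ of order $\tau$ exceeds $c$ for all $k$. By Theorem 6.1, the $\beta$-quantile of $Y(\zeta_k)$ is less than $c$ for large $k$. The internal case follows from Lemma 5.1(ii). □

## REFERENCES

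BARLOW, M., PITMAN, J. and YOR, M. (1989). Une extension multidimensionnelle de la loi de l'arc sinus. *Séminaire de Probabilités XXIII. Lecture Notes in Math.* **1372** 294–314. Springer, Berlin.

BRECKLING, J. and CHAMBERS, R. (1988). M-quantiles. *Biometrika* **75** 761–771.

DIACONIS, P. and FREEDMAN, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

DYCKERHOFF, R. (2004). Data depths satisfying the projection property. *Allg. Stat. Arch.* **88** 163–190.

DYCKERHOFF, R. and MOSLER, K. (2011). Weighted-mean trimming of multivariate data. *J. Multivariate Anal.* **102** 405–421.

GARDNER, R. J., HUG, D. and WEIL, W. (2013). Operations between sets in geometry. *J. Eur. Math. Soc.* **15** 2297–2352.

JONES, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statist. Probab. Lett.* **20** 149–153.

KALLENBERG, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. *Z. Wahrsch. Verw. Gebiete* **27** 23–36.

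KINGMAN, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc.* (2) **18** 374–380.

KOSHEVOY, G. and MOSLER, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* **25** 1998–2017.

KUSUOKA, S. (2001). On law invariant coherent risk measures. *Adv. Math. Econ.* **3** 83–95.

LAMPERTI, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* **88** 380–387.

MOLCHANOV, I. and TURIN, R. (2021). Convex bodies generated by sublinear expectations of random vectors. *Adv. in Appl. Math.* **131** 102251.

OBENCHAIN, R. L. (1971). Multivariate procedures invariant under linear transformations. *Ann. Math. Statist.* **42** 1569–1578.

PITMAN, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

ZUO, Y. and SERFLING, R. (2000). General notions of statistical depth function. *Ann. Statist.* **28** 461–482.
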